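# The Covariance Curves of Gaussian Cooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subseteq\mathbb R^n$ be a convex body containing the origin. As $t$ varies, the covariance of the law proportional to $e^{-t\|x\|^2}1_K(x)$ traces a curve of matrices. We ask which curves occur for $t\in[1,2]$. Put $\Psi(A,B)=\sum_i(\sigma_i+\sigma_i^{-1}-2)$, where the $\sigma_i^2$ are the eigenvalues of $A^{-1}B$. We show the following.

1. For any two log-concave laws, $\Psi$ of the covariances is at most a universal constant times the Jeffreys divergence. Hence every cooling curve, and each of its diagonal blocks, obeys $\Psi(A_s,A_t)=O(n(s-t)^2)$ (Section 4).
2. Conversely, suppose a curve of $m\times m$ positive definite matrices obeys $\Psi(A_s,A_t)\le N(s-t)^2$, with $N\ge\max\{m,2\}$. Up to scaling and a factor $1+\varepsilon$, it is a diagonal block of the cooling curve of a symmetric body of dimension $O_\varepsilon(N\log N)$ (Section 5). In the worst case this dimension is optimal, including the logarithm (Section A).
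3. Halving $t$, while each new covariance has trace $O(n)$ in the previous isotropic coordinates, takes $\Theta(n^{1/4})$ steps in the worst case. This holds even for symmetric bodies and schedules chosen with knowledge of the body. Doubling the radius of a ball intersected with $K$ also takes $\Theta(n^{1/4})$ steps when the radii may depend on $K$, compared with order $n^{1/2}$ at a fixed growth ratio (Section 6).

## Contents

1. Introduction
2. Preliminaries
3. Overview
4. The Speed Limit
5. Realizing a Prescribed Curve
6. Stage Counts for Cooling and Ball Growth

A. Proof That the Logarithm Is Needed

## 1 Introduction

Algorithms for the volume of a convex body reach the uniform distribution through a sequence of easier distributions [DFK91, CV18]. For a convex body $K\subseteq\mathbb R^n$ with $0\in K$, two sequences are standard. *Gaussian cooling* lowers the parameter $t$ in
$$\mu_t(x)\propto e^{-t\|x\|^2}1_K(x),$$
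and *ball growth* raises the radius $\rho$ in the uniform law on $K\cap B(0,\rho)$. A rounding algorithm follows such a path and re-estimates the covariance as it goes, so its cost depends on how the covariance moves.

The manuscript [ACO26] shows that changing $t$ by a factor $1-\Theta(n^{-1/4})$ keeps the next law well-rounded. It also constructs an asymmetric body on which a longer step fails. That example has a single abrupt transition, which an adaptive schedule could cross slowly before speeding up again. It leaves open how many transitions one body can have, and whether symmetry prevents them. Behind both is a more basic question: *which curves of matrices are covariance curves of Gaussian cooling?*

We answer this question, up to a logarithmic factor in the dimension, with one inequality. For positive definite $A,B$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the square roots of the eigenvalues of $A^{-1}B$, and set
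$$\psi(\sigma)=\sigma+\sigma^{-1}-2,\qquad \Psi(A,B)=\sum_i\psi(\sigma_i).$$
Write $\Sigma_\mu$ for the covariance of $\mu$, and $J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)$ for the Jeffreys divergence. The letters $c,C$ denote positive universal constants that may change from line to line.

Our first theorem gives the necessary condition.

**Theorem 1.** *Any two log-concave probability densities $\mu,\nu$ on $\mathbb R^m$ satisfy*
$$\Psi(\Sigma_\mu,\Sigma_\nu)\le C\,J(\mu,\nu).$$
*Consequently, if $0\in K\subseteq\mathbb R^n$ and $A_t$ is the covariance of the first $m\le n$ coordinates under $\mu_t$, then $\Psi(A_s,A_t)\le Cn(s-t)^2/(st)$ for all $s,t>0$.*

Products of exponential laws have $J=\Psi$. So $\Psi(A,B)$ is, up to a constant, the least Jeffreys divergence between log-concave laws with covariances $A$ and $B$.

After a dilation, any halving of $t$ takes place on $[1,2]$. Call a curve $(A_t)_{t\in[1,2]}$ of $m\times m$ positive definite matrices *$N$-slow* if
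$$\Psi(A_s,A_t)\le N(s-t)^2\qquad\text{for all }s,t\in[1,2].$$
Say that $K$ *realizes the curve within a factor $\alpha$* if, for some $\eta>0$ and all $t\in[1,2]$, the covariance of the first $m$ coordinates under $\mu_t$ lies between $\alpha^{-1}\eta A_t$ and $\alpha\eta A_t$. The scale $\eta$ is needed because $\Sigma_{\mu_t}\preceq I/2$.

Our main theorem is the converse of Theorem 1.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $N\ge\max\{m,2\}$ and $n\ge C_\varepsilon N\log N$, then every $N$-slow curve of $m\times m$ matrices is realized within a factor $1+\varepsilon$ by a symmetric convex body in $\mathbb R^n$.*

The matrices need not commute or vary monotonically. For example, the inertia ellipse of a planar marginal can have axis ratio close to 2 and make $\Omega((n/\log n)^{1/2})$ full turns while $t$ is halved.

The logarithmic gap between the two theorems cannot be closed.

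**Theorem 3.** *For every sufficiently large $N$ there is an $N$-slow curve with $m=O(\log^2N)$ such that every convex body $K\ni0$ realizing it within a factor 2 has dimension at least $cN\log N$.*

We next count stages. A *schedule* is a finite monotone sequence of parameters, running from $2t_0$ to $t_0$ for cooling or from $\rho_0$ to $2\rho_0$ for ball growth. A step that changes the covariance from $A$ to $B$ has *inflation* $\lambda_{\max}(A^{-1}B)$ and *relative trace* $\mathrm{Tr}(A^{-1}B)$.

**Theorem 4.** *Let $C\le\Gamma\le n^2$. The following hold for both Gaussian cooling and ball growth.*

1. *For every convex body $K\ni0$ in $\mathbb R^n$ and every $t_0$ or $\rho_0$, there is a schedule with $O(n^{1/2}\Gamma^{-1/4})$ steps, each of inflation at most $\Gamma$ and relative trace at most $Cn+\Gamma$. For ball growth the schedule depends on $K$.*
2. *There are a symmetric convex body in $\mathbb R^n$ and values $t_0,\rho_0$ for which every schedule whose steps have inflation at most $\Gamma$ has $\Omega(n^{1/2}\Gamma^{-1/4})$ steps.*

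Relative trace $O(n)$ is the covariance condition in well-roundedness. Taking $\Gamma=\Theta(n)$ shows that maintaining it costs $\Theta(n^{1/4})$ steps in the worst case, on either path.

Theorem 1 also controls the whole spectrum of a tilted isotropic law.

**Corollary 1.1.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^n$, and let $t>0$. The $k$-th largest covariance eigenvalue of the law proportional to $e^{-t\|x\|^2}\mu$ is at most $C(n/k)^{2/5}$.*

### 1.1 Cooling Schedules for Rounding

Jia, Laddha, Lee and Vempala [JLLV26] grow the ball by a factor $1+n^{-1/2}$. By [ACO26, Theorem 8], no asymptotically larger fixed increment keeps the relative trace $O(n)$. Theorem 4 shows that only a few steps need to be that short. The choice of radii follows the idea behind the adaptive schedules of Štefankovič, Vempala and Vigoda [SVV09].

For cooling, the case $\Gamma=\Theta(n)$ of Theorem 4(1) is [ACO26, Lemma 4.9], and the one-step obstruction is Theorem 7 of that paper. The same paper rounds symmetric bodies in polylogarithmically many stages, at polynomial aspect ratio, by replacing $t$ with a matrix. Theorem 4(2) shows that no scalar schedule achieves this, even with symmetry.

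Liu, Peng, Stepin and Tang [LPST26] obtain nearly cubic rounding for all bodies by using a sampler that tolerates steps that are not well-rounded. Their Lemma 4.6 gives $\sum_i\sigma_i=\widetilde O(n)$ for one halving of $t$. This is the closest predecessor of Theorem 1, which has no logarithmic loss and covers all step sizes and all pairs of log-concave laws. They also give a symmetric one-step counterexample for ball growth. Our results describe the paths themselves and give no new oracle bound.

### 1.2 Covariance Comparison in High Dimension

Kook and Vempala [KV25], using an example of Bizeul, showed that a Gaussian tilt of an isotropic law can create variance of order $n^{1/3}$. Gao, Ji and Liu [GJL26] found the sharp order $n^{2/5}$, which is the case $k=1$ of Corollary 1.1. Products of $k$ copies of their example show that the corollary is sharp for every $k$. Giannopoulos and Pafis [GP26] compare covariance determinants through relative entropy.

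Theorem 1 rests on the slicing theorem of Klartag and Lehec [KL25] and on Letwin's inequality for quadratic forms [Let26]. Bounding entropy along a triangular transport is a known method [Kno57, Rio17], as is retaining the Jacobian term in a transport inequality [CE17]. The $\ell_2$ control of a log-spectrum along a tilt appears in [KV26]. We are not aware of an earlier version of Theorems 2 and 3.

## 2 Preliminaries

**General notation.** All log-concave laws have densities. We write $h$ for differential entropy, $B^p$ for the unit ball of $\mathbb R^p$, and $D^\circ$ for the polar of a set $D$. The relation $A\approx_\alpha B$ means $\alpha^{-1}A\preceq B\preceq\alpha A$.

### 2.1 The function $\Psi$

The $\sigma_i$ are the singular values of $A^{-1/2}B^{1/2}$. A common linear change of coordinates preserves them, and exchanging $A$ and $B$ inverts them. We have
$$\psi(\sigma)=(\sigma-1)^2/\sigma=(\sigma^{1/2}-\sigma^{-1/2})^2.$$
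In particular,
$$A\approx_\alpha B\quad\text{for}\quad\alpha=\bigl(1+\Psi(A,B)^{1/2}\bigr)^4.\tag{2.1}$$
Expanding $\psi(\sigma\sigma')+\psi(\sigma/\sigma')$ gives
$$\psi(\sigma\sigma')\le2\psi(\sigma)+2\psi(\sigma')+\psi(\sigma)\psi(\sigma').\tag{2.2}$$

### 2.2 Imported inequalities

**Fact 2.1** (slicing theorem [KL25]). *There is a universal $C_0$ such that every log-concave vector $X$ in $\mathbb R^k$ satisfies $|h(X)-\frac12\log\det\Sigma_X|\le C_0k$.*

The upper bound on $h$ is the Gaussian maximum-entropy bound. The lower bound combines $h(X)\ge-\log\sup f$, where $f$ is the density, with the boundedness of isotropic constants.

**Fact 2.2** ([Let26, Theorem 1.2]). *If $X$ is isotropic and log-concave and $H$ is symmetric, then $\mathrm{Var}(X^\top HX)\le8\|H\|_F^2$.*

**Fact 2.3.** *The following are classical.*

1. *A log-concave vector $X$ satisfies $\mathbb E\|X\|^4\le C(\mathbb E\|X\|^2)^2$. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ [LV07].*
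2. *If $\mu$ is proportional to $e^{-t\|x\|^2}$ times a log-concave function, then $\mathrm{Var}_\mu f\le\frac1{2t}\mathbb E_\mu\|\nabla f\|^2$ [BL76].*
3. *A symmetric convex body $L\subseteq\mathbb R^p$ satisfies the Blaschke–Santaló inequality $\mathrm{Vol}(L)\mathrm{Vol}(L^\circ)\le\mathrm{Vol}(B^p)^2$ [BGVV14].*
4. *A smooth path $\Sigma_s$ of positive definite matrices from $A$ to $B$ satisfies $\int\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|_F\,ds\ge2(\sum_i\log^2\sigma_i)^{1/2}$ [Bha07, Chapter 6].*

### 2.3 Uniform laws

Bodies that nearly coincide have nearly equal covariances.

**Lemma 2.4.** *Suppose two symmetric convex bodies have a common subset $D$ occupying at least a $1-\varepsilon$ fraction of each, with $\varepsilon\le c$. Then their covariances agree within a factor $1+C\varepsilon^{1/2}$.*

*Proof.* For either body $L$ and any $u$, Cauchy–Schwarz and Fact 2.3(1) give $\int_{L\setminus D}\langle u,x\rangle^2\le C\varepsilon^{1/2}\int_L\langle u,x\rangle^2$. So both covariances approximate the second moment matrix of $D$. ∎

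We also need a tail bound for quadratic forms on the ball.

**Lemma 2.5.** *Let $b$ be uniform in $B^p$, let $H$ be symmetric with $\mathrm{Tr}H\ge0$, and let $\ell\ge0$. Then*
$$\mathbb P\bigl[p\,b^\top Hb>\mathrm{Tr}H+4\ell\|H\|_F\bigr]\le2e^{-\ell}.$$

*Proof.* Assume $H\ne0$. Realize $b$ as the first $p$ coordinates of $g/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^{p+2}$. Let $H_0$ be the traceless part of $H\oplus0$. Then
$$(p+2)b^\top Hb-\mathrm{Tr}H=\mathbb E\bigl[g^\top H_0g\bigm| g/\|g\|\bigr].$$
Since $\mathbb Ee^{\lambda(g_1^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, we have $\mathbb E\exp(g^\top H_0g/(4\|H\|_F))\le2$. Jensen's and Markov's inequalities give the claim with $p+2$ in place of $p$. This is stronger because the threshold is nonnegative. ∎

## 3 Overview

**The speed limit.** The function $\psi$ is quadratic near 1 and linear at infinity, and the two regimes have different proofs. Near 1, Letwin's inequality bounds the speed of the covariance along the geometric interpolation of two laws. For large $\sigma_i$, we couple the laws one coordinate at a time, starting with the most stretched direction. Slicing converts each leading block of the covariance into entropy, and convexity charges a stretch by $\sigma$ an amount of order $\sigma$.

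**The construction.** Start from a body of revolution whose slice over $y$ is a Euclidean ball. Under cooling, $\|y\|$ determines $t$ to accuracy $n^{-1/2}$. Deform each slice by a volume-preserving linear map depending on $\|y\|$, so that the slice seen at parameter $t$ has the prescribed covariance.

This twisted set is generally not convex. Its failure of convexity is measured by quantities $\langle Ub,a\rangle-1$, where $U$ compares two slices and $a,b$ lie in the unit ball. In the worst case these are as large as $\|U\|_{\mathrm{op}}-1$. If $a$ and $b$ each avoid a small exceptional set, they are governed instead by the *average* singular value of $U$, however the two vectors are correlated. This is how $\Psi$ reappears. We therefore keep only the tangent halfspaces with typical normals. Their intersection contains most of every slice, and by Blaschke–Santaló it contains little else.

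**Stage counts.** A curve that stretches one new coordinate after another cannot be crossed in long steps, which gives the lower bound. For the ball-growth upper bound, a large change of covariance uses up part of the total curvature of the concave function $\log\mathrm{Vol}(K\cap B(0,\rho))$.

## 4 The Speed Limit

In this section we prove Theorem 1 and Corollary 1.1. Put $\Lambda=2e^{2C_0}$ and
$$\Psi_+(A,B)=\sum_{i:\,\sigma_i\ge\Lambda}\sigma_i.$$

### 4.1 Large eigenvalues

The first lemma turns large eigenvalues into a gain of entropy.

**Lemma 4.1.** *Any two log-concave vectors $X,Y$ in $\mathbb R^m$ have a coupling for which $W_\lambda=(1-\lambda)X+\lambda Y$ satisfies*
$$\liminf_{\lambda\downarrow0}\frac{h(W_\lambda)-(1-\lambda)h(X)-\lambda h(Y)}{\lambda}\ge\frac{\Psi_+(\Sigma_X,\Sigma_Y)}{4\Lambda}.$$

*Proof.* Both sides are invariant under invertible linear maps, so assume $\Sigma_X=I$ and $\Sigma_Y=\mathrm{diag}(\sigma_i^2)$, in decreasing order. Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Set $X_i=a_i(U_i)$ and $Y_i=b_i(U_i)$, where $a_i,b_i$ are the conditional quantile functions given $X_{<i}$ and $Y_{<i}$. The conditional densities are log-concave, so $a_i,b_i$ have positive continuous derivatives. Moreover,
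$$h(X_i\mid X_{<i})=\mathbb E\log a_i'(U_i),\qquad h(Y_i\mid Y_{<i})=\mathbb E\log b_i'(U_i).$$
Let $\delta_i$ be the second of these entropies minus the first.

The first $i-1$ coordinates of $W_\lambda$ are functions of $U_{<i}$, and conditioning reduces entropy. The chain rule and the convexity of $(u,v)\mapsto\log((1-\lambda)e^u+\lambda e^v)$ therefore give
$$h(W_\lambda)\ge\sum_i\mathbb E\log\bigl((1-\lambda)a_i'(U_i)+\lambda b_i'(U_i)\bigr)\ge h(X)+\sum_i\log(1-\lambda+\lambda e^{\delta_i}).$$
Hence the lower limit is at least $\sum_if(\delta_i)$, where $f(u)=e^u-1-u\ge0$.

Let $k$ be the number of $\sigma_i\ge\Lambda$, and put $u_i=\log\sigma_i-2C_0$. Fact 2.1, applied to the first $j$ coordinates of both vectors, gives $\sum_{i\le j}(\delta_i-u_i)\ge0$ for every $j$. The numbers $f'(u_1),\dots,f'(u_k)$ are positive and nonincreasing. Convexity and summation by parts yield
$$\sum_{i\le k}\bigl(f(\delta_i)-f(u_i)\bigr)\ge\sum_{i\le k}f'(u_i)(\delta_i-u_i)\ge0.$$
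Finally, $u_i\ge\log2$ for $i\le k$, so $f(u_i)\ge e^{u_i}/8=\sigma_i/(4\Lambda)$. ∎

**Lemma 4.2.** *Log-concave laws $\mu,\nu$ satisfy $\Psi_+(\Sigma_\mu,\Sigma_\nu)\le4\Lambda\,\mathrm{KL}(\nu\|\mu)$.*

*Proof.* Write the density of $\mu$ as $e^{-V}$, and couple $X\sim\mu$ and $Y\sim\nu$ as above. Gibbs' inequality and the convexity of $V$ give
$$h(W_\lambda)\le\mathbb EV(W_\lambda)\le(1-\lambda)h(X)+\lambda\bigl(h(Y)+\mathrm{KL}(\nu\|\mu)\bigr).$$
Now apply Lemma 4.1. ∎

### 4.2 Moderate eigenvalues

**Lemma 4.3.** *For log-concave $\mu,\nu$, the numbers $\sigma_i$ of the pair $(\Sigma_\mu,\Sigma_\nu)$ satisfy $\sum_i\log^2\sigma_i\le2J(\mu,\nu)$.*

*Proof.* Assume $J<\infty$, so the laws are mutually absolutely continuous, and let $\varphi=\log(d\nu/d\mu)$. The laws $\pi_s\propto e^{s\varphi}\mu$, for $0\le s\le1$, are log-concave. Since $e^{s\varphi}\le1+e^\varphi$, their means $m_s$ and covariances $\Sigma_s$ are continuous on $[0,1]$ and smooth inside. Differentiation gives
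$$\int_0^1\mathrm{Var}_{\pi_s}\varphi\,ds=J,\qquad\mathrm{Tr}(H\dot\Sigma_s)=\mathrm{Cov}_{\pi_s}\bigl((x-m_s)^\top H(x-m_s),\varphi\bigr).$$
Cauchy–Schwarz and Fact 2.2 imply $\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|_F^2\le8\,\mathrm{Var}_{\pi_s}\varphi$. The path thus has length at most $(8J)^{1/2}$, and Fact 2.3(4) finishes the proof. ∎

### 4.3 Application to cooling

The following computation is standard; compare [ACO26, Lemmas 4.7 and 4.8].

**Lemma 4.4.** *Let $0\in K$ and $Z_t=\int_Ke^{-t\|x\|^2}dx$. Then $t^{n/2}Z_t$ is nondecreasing, $\mathbb E_{\mu_t}\|x\|^2\le n/(2t)$, and $J(\mu_s,\mu_t)\le n(s-t)^2/(st)$.*

*Proof.* The quantity $t^{n/2}Z_t$ is the integral of $e^{-\|x\|^2}$ over the increasing sets $t^{1/2}K$. Its logarithmic derivative gives the moment bound. Fact 2.3(2) then gives $\mathrm{Var}_{\mu_u}\|x\|^2\le n/u^2$. For $s<t$,
$$J(\mu_s,\mu_t)=(t-s)\int_s^t\mathrm{Var}_{\mu_u}\|x\|^2\,du\le\frac{n(t-s)^2}{st}.\qquad∎$$

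*Proof of Theorem 1.* We have $\psi(\sigma)\le\Lambda\log^2\sigma$ on $[1/\Lambda,\Lambda]$, and $\psi(\sigma)\le\max\{\sigma,1/\sigma\}$ everywhere. Lemma 4.3, together with Lemma 4.2 in both directions, gives $\Psi\le6\Lambda J$. Taking marginals preserves log-concavity and does not increase $J$, so Lemma 4.4 gives the second claim. ∎

*Proof of Corollary 1.1.* Let $\nu$ be the tilted law and $\Psi=\Psi(I,\Sigma_\nu)$. Since $(1-\sigma)^2\le\psi(\sigma)$ for $\sigma\le1$,
$$J(\mu,\nu)=t\bigl(n-\mathbb E_\nu\|x\|^2\bigr)\le2t\sum_i(1-\sigma_i)_+\le2t(n\Psi)^{1/2}.$$
Theorem 1 gives $\Psi\le Cnt^2$. If $\sigma_k\ge2$, then $k\sigma_k/4\le\Psi$, while $t\le1/(2\sigma_k^2)$ by Fact 2.3(2). Hence $k\sigma_k^5\le Cn$. ∎

## 5 Realizing a Prescribed Curve

We first build a convex body from a family of linear maps that satisfies a compatibility condition. We then verify the condition for slow curves.

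### 5.1 Twisted bodies

Let $n\ge8$, $d=\lfloor n/2\rfloor$ and $p=n-d$. Write points as $(x,y)\in\mathbb R^p\times\mathbb R^d$, and define
$$\Omega=\{y:\|y\|^2\le p/3\},\qquad r(y)=e^{-\|y\|^2/p}.$$
Let $\tau(y)$ be the point of $[1,2]$ nearest to $d/(2\|y\|^2)-1$, with $\tau(0)=2$. We also regard $r$ and $\tau$ as functions of $\|y\|$. The function $\tau$ is $15d^{-1/2}$-Lipschitz.

On $\Omega$ we have $e^{-1/3}\le r\le1$, and so
$$\nabla^2r=r\,(4yy^\top/p^2-2I/p)\preceq-\frac2{5p}I.$$
Let $L_{y'}$ be the affine function tangent to $r$ at $y'$. For $y,y'\in\Omega$ it follows that
$$L_{y'}(y)\ge r(y)\Bigl(1+\frac{\|y-y'\|^2}{5p}\Bigr)\ge r(y)\Bigl(1+\frac{n(\tau(y)-\tau(y'))^2}{4000\,p}\Bigr).\tag{5.1}$$

**Definition 5.1.** An *$\varepsilon$-twist* is a family $(T_\tau,D_\tau)_{\tau\in[1,2]}$ with the following properties.

1. $T_\tau$ is a positive definite $p\times p$ matrix of determinant 1, bounded and piecewise continuous in $\tau$.
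2. $D_\tau\subseteq B^p$ is closed and symmetric, with $\mathrm{Vol}(D_\tau)\ge(1-\varepsilon)\mathrm{Vol}(B^p)$.
3. For all $\tau,\tau'$, all $b\in D_\tau$ and all $a\in D_{\tau'}$,
$$p\bigl(\langle T_{\tau'}^{-1}T_\tau b,a\rangle-1\bigr)\le\varepsilon+\frac{n(\tau-\tau')^2}{4000}.\tag{5.2}$$

We treat the two paths together. A *target with radius $\bar\rho$* is either $\mu_t$ with $t\in[1,2]$ and $\bar\rho=(d/(2+2t))^{1/2}$, or the uniform law on $K\cap B(0,\bar\rho)$ with $\bar\rho\in[d^{1/2}/4,d^{1/2}/2]$. In the first case $\tau(\bar\rho)=t$.

**Proposition 5.2.** *There is a universal $\varepsilon_0>0$ such that every $\varepsilon$-twist with $\varepsilon\le\varepsilon_0$ yields a symmetric convex body $K\subseteq\mathbb R^n$ and a number $\eta>0$ with the following property. Under each target with radius $\bar\rho$, the covariance of $x$ is within a factor $1+C\varepsilon^{1/2}$ of*
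$$\eta\,\mathbb E\bigl[r(Y)^2T_{\tau(Y)}^2\bigr].$$
*Here $Y$ is a random point of $\Omega$, and $\xi=\bigl|\|Y\|-\bar\rho\bigr|$ satisfies $\mathbb E\xi^5\le C$.*

*Proof.* Let $K_0$ consist of all $(x,y)$ with $y\in\Omega$ and
$$\langle T_{\tau(y')}^{-1}x,a\rangle\le(1+\varepsilon/p)L_{y'}(y)\qquad\text{for all }y'\in\Omega,\ a\in D_{\tau(y')}.$$
This set is closed and convex, and it is invariant under each of $x\mapsto-x$ and $y\mapsto-y$. Fix $y\in\Omega$ and write $\tau=\tau(y)$. The slice $K_{0,y}$ satisfies
$$r(y)T_\tau D_\tau\subseteq K_{0,y}\subseteq(1+\varepsilon/p)\,r(y)T_\tau D_\tau^\circ.\tag{5.3}$$
The first inclusion follows from (5.1) and (5.2). The second uses only the constraints with $y'=y$.

Blaschke–Santaló, applied to the convex hull of $D_\tau$, gives $\mathrm{Vol}(D_\tau^\circ)\le\mathrm{Vol}(B^p)/(1-\varepsilon)$. The convex sets $D_\tau^\circ$ also contain $B^p$, so they are uniformly bounded. Thus $K_0$ is a convex body.

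The left side of (5.3) occupies a $1-O(\varepsilon)$ fraction of both $K_{0,y}$ and the ellipsoid $r(y)T_\tau B^p$. Therefore $K_{0,y}$ has volume $(1+O(\varepsilon))e^{-\|y\|^2}\mathrm{Vol}(B^p)$. By Lemma 2.4, its covariance is within a factor $1+C\varepsilon^{1/2}$ of $r(y)^2T_\tau^2/(p+2)$.

Set $K=\{(\zeta x,y):(x,y)\in K_0\}$ and $\eta=\zeta^2/(p+2)$. Choose $\zeta>0$ so small that $2\|x\|^2\le\varepsilon$ on $K$, and that $K\cap B(0,\bar\rho)$ occupies a $1-\varepsilon$ fraction of $K\cap\{\|y\|\le\bar\rho\}$ for every allowed $\bar\rho$. Integrating over the slices, and using Lemma 2.4 again for ball growth, gives the covariance formula. The density of $Y$ is proportional to
$$e^{-(1+t)\|y\|^2}1_\Omega\quad\text{or}\quad e^{-\|y\|^2}1_{\{\|y\|\le\bar\rho\}},$$
respectively.

In the first case, $Y$ is a Gaussian with mean squared norm $\bar\rho^2\le p/4$, conditioned on an event of probability at least $1/4$. Concentration of the Gaussian norm bounds $\mathbb E\xi^5$. In the second case, the radial density $u^{d-1}e^{-u^2}$ has logarithmic derivative at least 1 on $(0,d^{1/2}/2]$. So $\xi$ is stochastically dominated by a unit exponential variable. ∎

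### 5.2 Typical sets for a slow curve

*Proof of Theorem 2.* It suffices to obtain a factor $1+C\varepsilon^{1/2}$ for each $\varepsilon\le\varepsilon_0$.

*The linear maps.* To compensate for the factor $r^2$, put $\tilde A_t=e^{d/(p(1+t))}A_t$. For the pair $s,t$, this multiplies every $\sigma_i$ by a number $\sigma'$ with $\psi(\sigma')\le(s-t)^2\le1$. By (2.2) and $m\le N$, the curve $\tilde A$ is $5N$-slow. Define
$$\ell_q=\log(16q^2/\varepsilon),\qquad\theta=\frac{\varepsilon}{13\ell_1},\qquad w=\frac{\theta}{(5N)^{1/2}},\qquad t_j=1+jw\quad(0\le j\le1/w).$$
For $\tau\in[t_j,t_j+w)\cap[1,2]$, let $T_\tau$ equal
$$T_j=\bigl(\tilde A_{t_j}\oplus\tilde A_{t_j}^{-1}\oplus I_{p-2m}\bigr)^{1/2}.$$

*The typical sets.* Let $j\ne k$, $q=|j-k|$ and $U=T_k^{-1}T_j$. The singular values of $U$ are the numbers $\sigma_i$ of the pair $(\tilde A_{t_k},\tilde A_{t_j})$, their reciprocals, and ones. Consider
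$$H_{jk}=(U^\top U)^{1/2}-I,\qquad H'_{jk}=(UU^\top)^{1/2}-I.$$
Both have trace $\sum_i\psi(\sigma_i)\in[0,\theta^2q^2]$. Both have squared Frobenius norm $\sum_i\psi(\sigma_i)(\psi(\sigma_i)+2)\le(3\theta q^2)^2$.

Let $D_j$ consist of the $b\in B^p$ such that, for every $k\ne j$,
$$\max\{p\,b^\top H_{jk}b,\ p\,b^\top H'_{kj}b\}\le13\theta q^2\ell_q.$$
By Lemma 2.5, the excluded fraction of the ball is at most $\sum_{q\ge1}8e^{-\ell_q}<\varepsilon$. Take $D_\tau=D_j$ on the $j$-th interval.

*Compatibility.* Let $b\in D_j$ and $a\in D_k$. If $j=k$, the left side of (5.2) is nonpositive. Otherwise, the singular value decomposition and the arithmetic–geometric mean inequality give
$$\langle Ub,a\rangle\le\tfrac12b^\top(U^\top U)^{1/2}b+\tfrac12a^\top(UU^\top)^{1/2}a\le1+\frac{13\theta q^2\ell_q}{p}.$$
For $q=1$, this gives (5.2) by the choice of $\theta$. For $q\ge2$ we have
$$(\tau-\tau')^2\ge\frac{q^2w^2}{4}=\frac{\theta^2q^2}{20N},\qquad\ell_q\le\log\frac{80N}{\varepsilon\theta^2}.$$
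So (5.2) holds once $n\ge C_\varepsilon N\log N$, and we have an $\varepsilon$-twist.

*Averaging over slices.* Apply Proposition 5.2 to the target $\mu_t$, and note that $r(\bar\rho)^2\tilde A_t=A_t$. If $\tau(Y)$ lies in the $j$-th interval, then $|t_j-t|\le w+15\xi d^{-1/2}$. Also, $r(Y)^2$ and $r(\bar\rho)^2$ agree within a factor $1+C\xi n^{-1/2}$. By (2.1),
$$r(Y)^2\tilde A_{t_j}\approx_\alpha A_t,\qquad\alpha=\bigl(1+\theta+C\xi(N/n)^{1/2}\bigr)^5.$$
For large $C_\varepsilon$ we have $\mathbb E\alpha\le1+C\varepsilon$, and Jensen's inequality gives $\mathbb E\alpha^{-1}\ge1/\mathbb E\alpha$. Taking expectations proves the theorem. ∎

## 6 Stage Counts for Cooling and Ball Growth

### 6.1 Short schedules

*Proof of Theorem 4(1).* Suppose $\Gamma\ge\Lambda^2$. A step with $\Psi_+\le\Gamma^{1/2}$ has inflation at most $\Gamma$ and relative trace at most $\Lambda^2n+\Gamma$. Put $M=\lceil(4\Lambda n)^{1/2}\Gamma^{-1/4}\rceil$. It suffices to find $O(M)$ steps, each with $\Psi_+\le4\Lambda n/M^2$.

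For cooling, $M$ equal steps suffice by Lemmas 4.2 and 4.4.

For ball growth, let $g(\rho)=\log\mathrm{Vol}(K\cap B(0,\rho))$. It is concave by Brunn–Minkowski, and $g(\rho)-n\log\rho$ is nonincreasing because $0\in K$. On $[\rho_0,2\rho_0]$, its right derivative $g'$ is therefore nonincreasing, right-continuous, and between $0$ and $n/\rho_0$.

Let $X,Y$ be uniform on the intersections at radii $\rho<\rho'$. Then $(1-\lambda)X+\lambda Y$ lies in the intersection at radius $\rho+\lambda(\rho'-\rho)$. Its entropy is thus at most $g(\rho)+\lambda g'(\rho)(\rho'-\rho)$. Lemma 4.1 gives
$$\Psi_+(\Sigma_X,\Sigma_Y)\le4\Lambda\int_\rho^{\rho'}\bigl(g'(\rho)-g'(u)\bigr)\,du.\tag{6.1}$$

For $0<j<M$, cut the interval at $\rho_0(1+j/M)$ and at the first point, if any, where $g'\le jn/(M\rho_0)$. This gives at most $2M$ pieces. Each half-open piece has length at most $\rho_0/M$, and $g'$ varies on it by at most $n/(M\rho_0)$. So the integral in (6.1) is at most $n/M^2$. ∎

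### 6.2 A staircase with no shortcuts

Theorem 2 would give the lower bound with a logarithmic loss. Choosing the typical sets directly avoids that loss.

*Proof of Theorem 4(2).* Let $\omega=C_1\Gamma^{1/4}$ and $M=\lfloor c_1n^{1/2}/\omega\rfloor$, with universal constants $C_1$ large and $c_1$ small. If $M\le1$, the claim holds because every schedule has at least one step. Otherwise define, for $1\le i\le M$,
$$\alpha_i(\tau)=1+\omega\min\bigl\{1,\,(M(2-\tau)-i+1)_+\bigr\}.$$
As $\tau$ falls from 2 to 1, these functions rise from $1$ to $1+\omega$ one after another, each on an interval of length $1/M$.

Let $T_\tau$ be diagonal, with entry $\alpha_i(\tau)^2$ in position $i$, entry $\alpha_i(\tau)^{-2}$ in position $M+i$, and ones elsewhere. Let $D_\tau$ consist of the $b\in B^p$ with
$$p\max\{b_i^2,b_{M+i}^2\}\le C_2\bigl(1+|i-M(2-\tau)|\bigr)\qquad(1\le i\le M).$$
For a large universal $C_2$, Lemma 2.5 and a union bound show that this excludes at most an $\varepsilon_0$ fraction of the ball.

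To check (5.2), put $\Delta_i=|\alpha_i(\tau)-\alpha_i(\tau')|\le\omega$ and $\Delta=\sum_i\Delta_i=M\omega|\tau-\tau'|$. The entries of $T_{\tau'}^{-1}T_\tau$ in positions $i$ and $M+i$ differ from 1 by at most $2\Delta_i+\Delta_i^2$. If $\Delta_i>0$, then $i$ is within $1+\Delta/\omega$ of both $M(2-\tau)$ and $M(2-\tau')$. The left side of (5.2) is therefore at most
$$2C_2\Bigl(2+\frac\Delta\omega\Bigr)\bigl(2\Delta+\min\{\Delta^2,\omega\Delta\}\bigr)\le2C_2(4\Delta+5\Delta^2)\le\varepsilon_0+C\Delta^2.$$
Since $\Delta^2\le c_1^2n(\tau-\tau')^2$, this is an $\varepsilon_0$-twist when $c_1$ is small.

Take the body from Proposition 5.2, with $t_0=1$ and $\rho_0=d^{1/2}/4$. Along either path, $\bar\tau=\tau(\bar\rho)$ falls from 2 to 1. The numbers $\alpha_i(\tau(Y))$ and $\alpha_i(\bar\tau)$ agree within a factor $1+C\xi$. Hence the variance of $x_i$ is within a universal constant factor of $\eta\,\alpha_i(\bar\tau)^4$.

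A step that lowers $\bar\tau$ by at least $2/M$ contains the whole rise of some $\alpha_i$. Its inflation is then at least $c\omega^4$, which exceeds $\Gamma$ when $C_1$ is large. So every permitted schedule has at least $M/2$ steps. ∎

### 6.3 Remarks on schedules

Theorem 4 concerns covariances. Its ball-growth part does not bound the movement of the mean, and we do not analyze the cost of finding the radii.

Lemma 4.2 also indicates why the matrix regularizer of [ACO26] helps. In general, the lemma bounds the relative trace by $\Lambda^2n+C\,\mathrm{KL}^2$. If a quadratic penalty already caps the inflation at $\Gamma$, the bound becomes $\Lambda^2n+4\Lambda\Gamma^{1/2}\,\mathrm{KL}$, which is linear in the divergence.

## A Proof That the Logarithm Is Needed

We prove Theorem 3. The curve acts on $k\times k$ matrices, with $k$ of order $\log N$. It first contracts many row combinations, one at a time, and later stretches many column combinations. No two parameter values conflict. The obstruction arises because one convex set must hold most of the mass at all parameter values.

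### A.1 The curve

Put $\sigma=(N/18)^{1/2}$, $\delta=10^{-3}$ and $k=\lfloor\log\sigma/(4\log3000)\rfloor$. Let $\mathcal N$ be a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^k$. Then $|\mathcal N|\le(3/\delta)^k\le\sigma^{1/4}$.

Split each of $[1,4/3]$ and $[5/3,2]$ into equal windows indexed by $\mathcal N$. In each window, let $\phi_t^{1/2}$ rise linearly from 1 to $\sigma^{1/2}$ at the midpoint and then return linearly to 1. Its slope is at most $\gamma=6\sigma^{3/4}$ in absolute value.

Identify $\mathbb R^m$, for $m=k^2$, with the $k\times k$ matrices $G$. Define $A_t^{1/2}G=P_tGQ_t$, where
$$P_t=I+(\phi_t^{-1}-1)uu^\top\ \text{ in the window of }u\text{ in }[1,4/3],$$
$$Q_t=I+(\phi_t-1)vv^\top\ \text{ in the window of }v\text{ in }[5/3,2],$$
and each matrix is $I$ elsewhere. Denote the window midpoints by $s_u$ and $t_v$.

Suppose $s,t$ both lie in $[1,5/3]$ or both lie in $[4/3,2]$. Either they share a window, or the curve passes through the identity between them. In both cases every $\sigma_i^{\pm1}$ is at most $(1+\gamma|s-t|)^2$. Hence $\Psi\le4k^2\gamma^2(s-t)^2\le N(s-t)^2$ for large $N$.

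Otherwise $|s-t|\ge1/3$. For $s<t$, one $\sigma_i$ then lies in $[1,\sigma^2]$, another $2k-2$ lie in $[1,\sigma]$, and the rest equal 1. So $\Psi\le2\sigma^2\le N(s-t)^2$. The curve is therefore $N$-slow.

### A.2 One convex set for all parameter values

Suppose a convex body $K\ni0$ in $\mathbb R^n$ realizes the curve within a factor 2. In particular $n\ge k^2$. Draw $X,X'$ independently from $\mu_t$, and let $G$ be the matrix formed by the first $m$ coordinates of $\eta^{-1/2}(X-X')$. Its law is even and log-concave, with covariance between $A_t$ and $4A_t$. Write $\mathbb P_t$ for the corresponding probabilities.

At $t=s_u$, write the density of $W=G^\top u$ as a multiple of $e^{-V}$. Here $V$ is even, convex and lower semicontinuous, with $V(0)=0$. Set
$$S_u=\{V\le4k\},\qquad R=(12k)^{1/2}/\sigma.$$

**Lemma A.1.** *For $\lambda\ge1$ we have $\mathbb P_{s_u}[W\notin\lambda S_u]\le e^{-\lambda k}$. Any subset of $S_u$ with pairwise distances greater than $2R$ has at most $3(2e^4)^k$ points.*

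*Proof.* Convexity gives $V(w/2)\le V(w)/2$, so $\mathbb Ee^{V(W)/2}\le2^k$. Outside $\lambda S_u$ we have $V>4\lambda k$. The probability of that event is thus at most $2^ke^{-2\lambda k}\le e^{-\lambda k}$.

Since $\mathbb E\|W\|^2\le4k/\sigma^2$, the set $S_u\cap RB^k$ has probability at least $1/3$. The density varies by a factor of at most $e^{4k}$ on $S_u$, so this set occupies at least an $e^{-4k}/3$ fraction of $S_u$. Its translates by the separated points are disjoint and lie in $2S_u$, which proves the second claim. ∎

By Fact 2.3(1) and Paley–Zygmund, there is a universal $\beta\in(0,1/4]$ such that
$$\mathbb P_{t_v}\bigl[\|Gv\|\ge\sigma k^{1/2}/2\bigr]\ge4\beta\qquad(v\in\mathcal N).\tag{A.1}$$
Put $\lambda=4n/(\beta k)$, and define the closed symmetric convex set
$$L=\{G:G^\top u\in\lambda S_u\text{ for every }u\in\mathcal N\}.$$

**Lemma A.2.** *For large $N$ and every $t\in[1,2]$, we have $\mathbb P_t[G\notin L]\le2\beta$.*

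*Proof.* By Lemma 4.4, the event $\|X\|^2+\|X'\|^2\le n/\beta$ has probability at least $1-\beta$. The same lemma gives $d\mu_t/d\mu_s\le2^{n/2}e^{\|x\|^2}$ for $s,t\in[1,2]$. On this event, the density of $\mu_t^{\otimes2}$ relative to each $\mu_{s_u}^{\otimes2}$ is therefore at most $e^{2n/\beta}$. Lemma A.1 bounds the probability by $\beta+|\mathcal N|e^{-2n/\beta}$. This is at most $2\beta$ because $n\ge k^2$ and $|\mathcal N|\le3000^k$. ∎

### A.3 Counting rank-one matrices

*Proof of Theorem 3.* The set $L$ has probability at least $1/2$ at every $t$. The density bound in Fact 2.3(1), applied to each supporting slab of $L$, gives $L\supseteq\frac14A_t^{1/2}B^m$. Thus $L$ contains $\frac\sigma4av^\top$ for every unit vector $a$ and every $v\in\mathcal N$. The convex hull of $\mathcal N$ contains $\frac12B^k$. By the singular value decomposition, $L$ therefore contains the Frobenius ball of radius $\sigma/(8k^{1/2})$.

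Fix $v\in\mathcal N$. At $t=t_v$ we have $\mathbb E\|G(I-vv^\top)\|_F^2\le4k^2$. By (A.1), Lemma A.2 and Markov's inequality, some $G\in L$ satisfies
$$\|Gv\|\ge\sigma k^{1/2}/2,\qquad\|G(I-vv^\top)\|_F\le2k\beta^{-1/2}.$$
For large $N$, the second bound puts $G(I-vv^\top)$ in $L$. Hence $z_v=Gv$ satisfies $z_vv^\top\in2L$.

Call $u\in\mathcal N$ a *partner* of $v$ if $\langle u,z_v\rangle\ge\|z_v\|/2$. For such $u$, the definition of $L$ gives
$$\frac{\sigma k^{1/2}}{8\lambda}\,v\in S_u.\tag{A.2}$$
The $\delta$-balls around the partners of $v$ cover the spherical cap of Euclidean radius $1/2$ around $z_v/\|z_v\|$. The projection of this cap onto $z_v^\perp$ contains a ball of radius $1/3$. So each $v$ has at least $(3\delta)^{1-k}$ partners. By double counting, some $u$ is a partner of at least $(3\delta)^{1-k}$ vectors $v$.

For large $k$ this number exceeds $3(2e^4)^k$. By Lemma A.1, two of the corresponding points in (A.2) are within distance $2R$. Since $\mathcal N$ is $\delta$-separated,
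$$\frac{\delta\sigma k^{1/2}}{8\lambda}\le\frac{2(12k)^{1/2}}{\sigma}.$$
Thus $\lambda\ge c\sigma^2$, and $n=\beta k\lambda/4\ge cN\log N$. ∎
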